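# The Sharp Convergence Rate of the Low-rank Projected Proximal Gradient Method for Spectral Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case convergence rate of the low-rank projected proximal gradient (LPPG) method of Yao and Dai. Their theorem gives critical accumulation points and a squared subgradient norm of order $1/K$ after $K$ iterations. For the same algorithm, with no additional assumption, we prove the rate $1/K^2$ and convergence of the whole sequence of reconstructed signals. The bound holds for every $K$. Relative to the diameter of the iterates, its constant is explicit and independent of the data, the sampling pattern, the parameters and the initial point. Two lower bounds show that the exponent $2$ is optimal and that the constant must grow exponentially with the rank. For signals of length $n$, the best constant valid for all ranks lies between $e^{\Omega(n)}$ and $e^{O(n\log n)}$.

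## I. Introduction

Signals composed of a few damped complex exponentials occur in radar, imaging, spectroscopy and channel estimation, and often only some of their samples can be measured. Such a spectrally sparse signal has a low-rank Hankel matrix, so it can be reconstructed by rank-constrained optimization.

Yao and Dai [1] proposed a formulation that weights all samples equally, and solved it by the LPPG method. Their main result [1, Theorem 1] states that the iterates are bounded, that accumulation points are critical, and that the smallest squared subgradient norm in $K$ iterations is $O(1/K)$. It assumes nothing about the signal, the noise or the sampling pattern. The order $1/K$ is optimal for general smooth nonconvex functions in high dimension [2]. We show that for LPPG at any fixed signal length the correct order is $1/K^2$.

### A. Related Work

*Recovery guarantees:* Fast iterative hard thresholding [3] and projected gradient descent [4] converge linearly for incoherent signals and random samples. Wu, Cai, Xu and Yang recently obtained quadratic convergence for Gaussian measurements [5]. These results depend on a statistical model and do not cover arbitrary data.

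*Convergence for arbitrary data:* The Kurdyka–Łojasiewicz (KL) inequality [6] gives convergence and asymptotic rates for many descent methods [7]. Cai, Liu and Xu [8] applied it to Hankel completion, and Noll [9] applied it to Cadzow's algorithm. The resulting constants, and the iteration from which a rate holds, depend on the instance and are not explicit.

*Length bounds:* The closest results concern the length of gradient trajectories. D'Acunto and Kurdyka [10] bound the length of continuous gradient trajectories of a polynomial in terms of degree and dimension. They compare trajectories with the *talweg*, the curve of points of least slope on each level set; see also [11]. We borrow this idea. Josz [12] proves uniformly bounded length, and an $o(1/K)$ minimum gradient norm, for gradient descent with small steps on a smooth definable function with bounded flow. His constants depend on the function and are not explicit. For convex functions, Gupta, Balakrishnan and Ramdas [13] give length bounds that depend only on the dimension. LPPG is discrete, nonconvex and nonsmooth, and its step size equals the reciprocal of the Lipschitz constant, so these bounds do not apply to it.

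### B. Our Contributions

1. **A uniform $1/K^2$ rate.** Theorem 1 bounds the sum of the subgradient norms, rather than the sum of their squares, by an explicit multiple of the diameter of the iterates. It needs no singular value gap. Its qualitative consequences are of the kind familiar from KL theory; the explicit bound, uniform over all instances, is the new part.

2. **Optimality of the exponent.** Theorem 2 shows that the exponent $2$ cannot be improved, even for rank one and full sampling.

3. **Near-optimality of the constant.** Theorem 3 constructs instances on which the constant is at least $2^{r/30}$ for rank $r$. This determines the logarithm of the worst-case constant up to a factor $O(\log n)$.

We also repair a gap in the descent estimate of [1]; see Remark 1.

### C. Notation

Complex spaces carry the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^{\mathsf H}Y)$ and its norm $\|\cdot\|$. We write $\|x\|_A^2=\langle x,Ax\rangle$. Indices start at $0$, and $\mathbf 1_j$ is the $j$th coordinate vector.

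The Hankel operator $\mathcal H:\mathbb C^n\to\mathbb C^{p\times q}$ is given by $(\mathcal Hx)_{ij}=x_{i+j}$, where $p+q=n+1$ and $p\ge q>r\ge1$. The operator $\mathcal H^*\mathcal H$ is diagonal, with entries $1\le w_j\le\min(q,j+1)$. The set of best approximations of $X$ of rank at most $r$ is $\mathcal T_r(X)$. The limiting subdifferential is denoted by $\partial$.

### D. Organization

Section II recalls the formulation. Section III describes the method and states the main theorem. Section IV gives the lower bounds, and Section V treats multidimensional signals. Section VI concludes, and Section VII contains the proofs.

## II. The Optimization Formulation

Let $\Omega\subseteq\{0,\dots,n-1\}$ be the sampling set and $\mathcal P_\Omega$ its coordinate projection. Let $s=\mathcal P_\Omega s$ be the data. For $\alpha,\beta>0$, the formulation of [1] minimizes

$$\Phi(H,x)=\tfrac12\|s-\mathcal P_\Omega x\|^2+\tfrac\beta2\|H-\mathcal Hx\|^2+\tfrac\alpha2\|x\|^2$$

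subject to $\operatorname{rank}H\le r$. Put

$$A=\alpha I+\mathcal P_\Omega+\beta\mathcal H^*\mathcal H,\qquad \hat x(H)=A^{-1}(s+\beta\mathcal H^*H),\qquad f(H)=\Phi(H,\hat x(H)).$$

Then

$$\Phi(H,x)=f(H)+\tfrac12\|x-\hat x(H)\|_A^2,\qquad \nabla f(H)=\beta\big(H-\mathcal H\hat x(H)\big).\tag{1}$$

Since $\beta\mathcal H^*\mathcal H\prec A$, the quadratic $f$ is strongly convex, and

$$\sqrt\beta\,\|\mathcal Hx\|\le\|x\|_A,\qquad \|\hat x(H)-\hat x(H')\|_A\le\sqrt\beta\,\|H-H'\|.\tag{2}$$

Let $F=f$ on matrices of rank at most $r$, and $F=+\infty$ elsewhere. At a matrix $H$ of rank exactly $r$,

$$\operatorname{dist}(0,\partial F(H))=\|\mathcal P_T\nabla f(H)\|,$$

where $\mathcal P_T$ projects onto the tangent space of the rank-$r$ manifold at $H$.

## III. The LPPG Method and Its Convergence

### A. The Two Steps

Start from any $H_0$ of rank at most $r$. The choice in [1] is $H_0\in\mathcal T_r(\mathcal Hs)$. Let $U_k,V_k$ hold $r$ leading left and right singular vectors of $H_k$, and put $\Pi_kX=U_kU_k^{\mathsf H}XV_kV_k^{\mathsf H}$. One iteration consists of a low-rank projection step and a proximal gradient step:

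$$H_{k,\frac12}=\arg\min_{H=\Pi_kH}f(H),\qquad H_{k+1}\in\mathcal T_r\Big(H_{k,\frac12}-\tfrac1\beta\nabla f(H_{k,\frac12})\Big).$$

Ties may be broken arbitrarily. The reconstructed signal is $x_k=\hat x(H_k)$. With $y_k=\hat x(H_{k,\frac12})$, the second step reads $H_{k+1}\in\mathcal T_r(\mathcal Hy_k)$. Define

$$g_k=\operatorname{dist}(0,\partial F(H_k)),\qquad e_k=\|y_k-x_{k+1}\|_A,\qquad G_k=\Phi(H_{k+1},y_k),$$

$$R_{k+1}=\beta\mathcal H(y_k-x_{k+1}),\qquad M_k=\alpha I+\mathcal P_\Omega+\beta\mathcal H^*(I-\Pi_k)\mathcal H.$$

The matrix $R_k$ is the subgradient used in the stopping test of [1].

**Proposition 1.** *For every $k\ge0$:*

*(a) $R_{k+1}\in\partial F(H_{k+1})$, and $g_{k+1}\le\|R_{k+1}\|\le\sqrt\beta\,e_k\le\beta\|H_{k+1}-H_{k,\frac12}\|$.*

*(b) $F(H_{k+1})+\frac12e_k^2=G_k\le F(H_{k,\frac12})\le F(H_k)$. In particular, $G_{k+1}\le G_k-\frac12e_k^2$.*

*(c) $y_k=M_k^{-1}s$, $H_{k,\frac12}=\Pi_k\mathcal Hy_k$ and $H_{k+1}=\Pi_{k+1}\mathcal Hy_k$. Moreover,*

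$$M_{k+1}(y_k-y_{k+1})=A(y_k-x_{k+1}),\qquad G_k-G_{k+1}\ge\tfrac12\|y_k-y_{k+1}\|_{M_{k+1}}^2.$$

**Remark 1.** The proof in [1] uses the strict inequality $L_f<\beta$ for the Lipschitz constant of $\nabla f$. However, the Hessian of $f$ equals $\beta I$ on $\ker\mathcal H^*\neq\{0\}$. Hence $L_f=\beta$, and the rate constant printed there, which contains the factor $\beta-L_f$, vanishes. Proposition 1 gives

$$g_{k+1}^2\le2\beta\big(F(H_k)-F(H_{k+1})\big),\tag{3}$$

which restores the $1/K$ rate with the constant $2\beta$.

### B. Convergence

Let $D_K$ be the diameter of $\{H_{k,\frac12},H_{k+1}:0\le k<K\}$, and set

$$C_{n,r}=\min\big\{6\cdot36^{(r+1)(n+1)},\ (2n)^{8n}\big\}.$$

**Theorem 1.** *For all $\Omega,s,\alpha,\beta,H_0$ and every $K\ge1$,*

$$\sum_{k=1}^K\|R_k\|\le C_{n,r}\,\beta D_K.\tag{4}$$

*Moreover $D_K\le\sqrt{q/\alpha}\,\|s\|$, so that*

$$\boxed{\ \min_{1\le k\le K}g_k^2\ \le\ \frac{C_{n,r}^2\,\beta^2D_K^2}{K^2}\ \le\ \frac{C_{n,r}^2\,\beta^2q\,\|s\|^2}{\alpha K^2}.\ }\tag{5}$$

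*Along each run, $\min_{k\le K}g_k^2=o(K^{-2})$ and $\sum_k\|x_{k+1}-x_k\|<\infty$. Thus $x_k$ converges to a signal $x^\star$. Every accumulation point of $(H_k)$ is a critical point of $F$ and belongs to $\mathcal T_r(\mathcal Hx^\star)$. If this set is a singleton, then $H_k$ converges.*

The proof has three steps: 1) a bound on the sum of the gradient norms along any descent sequence of a polynomial; 2) two polynomial representations of the LPPG iterates; and 3) the passage from summability to convergence.

**Remark 2.** The last condition cannot be dropped. Take $p=q=2$, $r=1$, full sampling and $s=\mathbf 1_1$. With $t=1/(1+\alpha+\beta)$, the matrices $H_k$ may alternate between $t\mathbf 1_0\mathbf 1_1^{\mathsf T}$ and $t\mathbf 1_1\mathbf 1_0^{\mathsf T}$ while $x_k$ stays constant.

### C. Stopping Criteria

The test of [1] stops when $\|R_k\|<\epsilon\|H_k\|$. Since $y_k=M_k^{-1}s$,

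$$\|H_{k+1}\|\ge\frac{\|\mathcal Hy_k\|}{\sqrt q}\ge\frac{\|s\|}{\sqrt q\,(1+\alpha+\beta q)}.$$

For $s\ne0$, Theorem 1 therefore shows that LPPG stops within

$$1+\frac{C_{n,r}\,\beta q\,(1+\alpha+\beta q)}{\sqrt\alpha\,\epsilon}$$

iterations. This number does not depend on $s$, $\Omega$ or $H_0$. It has order $\epsilon^{-1}$, whereas (3) gives order $\epsilon^{-2}$.

## IV. Lower Bounds on the Iteration Complexity

The first result shows that the dependence on $K$ in Theorem 1 is optimal.

**Theorem 2.** *Let $n\ge5$, $m=\lfloor(n-1)/2\rfloor$, $r=1$ and $\alpha>0$, with full sampling. For every sufficiently large $\beta$, there are data $s$ and a constant $c>0$ such that:*

*(i) For every large $K$, some $H_0$ gives $\min_{1\le k\le K}g_k^2\ge c\,\beta^2D_K^2/K^2>0$.*

*(ii) Some $H_0$ gives $g_k^2\ge c\,k^{-2-1/(m-1)}$ for all $k\ge1$.*

By (i), the factor $K^{-2}$ in the first inequality of (5) cannot be reduced, even for one fixed objective. By (ii), no rate $O(K^{-2-\varepsilon})$ with fixed $\varepsilon>0$ holds for all signal lengths, even if its constant may depend on the run.

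The second result shows that an exponentially large constant is unavoidable.

**Theorem 3.** *Let $r$ exceed an absolute constant, and let $n\ge3r$, $q>r$ and $\beta=1$. There are $\Omega,s,\alpha,H_0$ and $K$ such that*

$$\min_{1\le k\le K}g_k\ge2^{r/30}\,\frac{\beta D_K}{K}>0.$$

For large $n$, the smallest constant that can replace $C_{n,r}$ for all $r$, in (4) or in the first inequality of (5), thus lies between $2^{\lfloor n/3\rfloor/30}$ and $(2n)^{8n}$.

## V. High Dimensional Problems

The proof of the first bound in $C_{n,r}$ uses only the linearity of $\mathcal H$. Hence Theorem 1 holds for a multidimensional signal with $n$ entries and a $p\times q$ multilevel Hankel matrix, with the constant $6^{2n+2r(p+q)+3}$.

The proof of (4) uses the projection step only through $F(H_{k,\frac12})\le F(H_k)$. So (4) also holds when that step is solved inexactly without increasing $F$, or is omitted as in the modified proximal gradient method of [1].

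## VI. Conclusions

LPPG converges at the rate $1/K^2$ in squared subgradient norm for all data and all initial points, and its reconstructed signals always converge. The exponent is optimal, and the logarithm of the worst-case constant is linear in $n$ up to a logarithmic factor.

Because the constant is large, (3) remains the better estimate for moderate $K$. Our lower bounds use chosen initial points, and we do not know whether they hold for $H_0\in\mathcal T_r(\mathcal Hs)$. It is also open whether the constant can be polynomial in $n$ for fixed $r$.

## VII. Proofs

Besides Sard's theorem and the area formula, we use two classical counting results.

- **Bézout's inequality.** A square polynomial system has at most as many nonsingular solutions as the product of its degrees.
- **Milnor's bound [14].** A real algebraic subset of $\mathbb R^\nu$ defined by polynomials of degree at most $\kappa$ has at most $\kappa(2\kappa-1)^{\nu-1}$ connected components.

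We begin with a discrete counterpart of the talweg bound of [10]. Consecutive points need not be close, and the auxiliary variables $\omega_k$ may be arbitrarily large.

**Lemma 4.** *Let $P(z,\omega)$ be a real polynomial in $N$ variables in total, of degree at most $d$, where $d\ge3$. Let $(z_k,\omega_k)$, $0\le k\le J$, be points with all $z_k$ in a closed ball of radius $\rho$, and let $0\le e_k\le\rho$. Suppose that*

$$\|\nabla_zP(z_k,\omega_k)\|\le e_k,\qquad\nabla_\omega P(z_k,\omega_k)=0,$$

*and that $P(z_{k+1},\omega_{k+1})\le P(z_k,\omega_k)-\frac12e_k^2$ for $k<J$. Then*

$$\sum_{k=0}^Je_k\le(24N+24+13d)(2d-3)^{N+1}\rho.$$

*Proof.* Rescaling $\omega$ preserves the hypotheses and places all the points in a ball of radius arbitrarily close to $\rho$. We may therefore absorb $\omega$ into $z$. Center the ball at the origin, and add one variable on which $P$ does not depend. We may then assume that all $z_k$ lie on the sphere $S$ of radius $\rho>0$ in $\mathbb R^{N+1}$. Put $B=(2d-3)^{N+1}$.

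Consider the indices $k<J$ with $e_k>0$. The intervals

$$I_k=\big(P(z_k)-\tfrac12e_k^2,\ P(z_k)\big]$$

are pairwise disjoint. They lie in $P(S)$ because $S$ is connected.

*A curve containing a perturbed talweg.* By Sard's theorem, the map

$$S\times\mathbb R^2\to\mathbb R^{N+1},\qquad(z,\lambda,\mu)\mapsto\lambda\nabla P(z)+\mu z-\nabla\big(\|\nabla P\|^2\big)(z)$$

has a regular value $a$ with $2\rho\|a\|\le e_k^2$ for all the indices considered. Its preimage $\Gamma$ is a smooth curve. It is cut out by one quadratic equation and $N+1$ equations of degree at most $2d-3$, with independent differentials. By Sard's theorem and Bézout's inequality, every nonconstant polynomial $\chi$ satisfies

$$\#\big(\Gamma\cap\{\chi=c\}\big)\le2B\deg\chi\quad\text{for almost every }c.\tag{6}$$

Set $Q(z)=\|\nabla P(z)\|^2+\langle a,z\rangle+\rho\|a\|$. Then $Q\ge\|\nabla P\|^2$ on $S$, and $Q(z_k)\le2e_k^2$. For $t\in P(S)$, let

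$$\phi(t)=\min\{\sqrt{Q(z)}:z\in S,\ P(z)=t\}.$$

Suppose that $t$ is a regular value of $P|_S$. By the Lagrange multiplier rule, each minimizer lifts to a point of $\Gamma$. Also $\phi$ is continuous at $t$: lower semicontinuity follows from compactness, and upper semicontinuity from the implicit function theorem.

We split the indices into three classes.

*1) $I_k$ contains a critical value of $P|_S$.* By Milnor's bound, the set $\{(z,\mu):z\in S,\ \nabla P(z)=\mu z\}$ has at most $(d-1)B$ components. By Sard's theorem, $P$ is constant on each. So this class contributes at most $(d-1)B\rho$ to the sum.

*2) $I_k$ contains no critical value, and $\phi>3e_k$ somewhere on $I_k$.* Since $\phi(P(z_k))<2e_k$, the function $\phi$ takes every value $c\in(2e_k,3e_k)$ on $I_k$. Each such $c$ gives a point of $\Gamma\cap\{Q=c^2\}$ with $P\in I_k$, and different indices give different points. By (6), almost every $c\in(0,3\rho)$ lies in at most $4(d-1)B$ of the intervals $(2e_k,3e_k)$. Integrating over $c$ shows that this class contributes at most $12(d-1)B\rho$.

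*3) $I_k$ contains no critical value, and $\phi\le3e_k$ on $I_k$.* The sets

$$\Gamma_k=\Gamma\cap\{P\in I_k,\ \|\nabla P\|\le3e_k\}$$

are disjoint, and $P(\Gamma_k)=I_k$. Writing $z^{(i)}$ for the coordinates, the area formula gives

$$\tfrac12e_k^2\le\int_{\Gamma_k}|dP|\le3e_k\sum_i\int_{\Gamma_k}|dz^{(i)}|.$$

By the area formula and (6), $\int_\Gamma|dz^{(i)}|\le4B\rho$. So this class contributes at most $24(N+1)B\rho$.

Adding the three contributions and $e_J\le\rho$ proves the lemma. ∎

### A. Proof of Proposition 1

(a) Since $H_{k+1}\in\mathcal T_r(\mathcal Hy_k)$, the matrix $\beta(\mathcal Hy_k-H_{k+1})$ is a proximal normal to the constraint set at $H_{k+1}$. Adding $\nabla f(H_{k+1})=\beta(H_{k+1}-\mathcal Hx_{k+1})$ gives $R_{k+1}\in\partial F(H_{k+1})$. The inequalities follow from (2).

(b) The equality is (1). The matrix $H_{k+1}$ minimizes $\Phi(\cdot,y_k)$ over the constraint set, so $G_k\le\Phi(H_{k,\frac12},y_k)=F(H_{k,\frac12})$. The last inequality holds because $H_k=\Pi_kH_k$.

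(c) The pair $(H_{k,\frac12},y_k)$ minimizes $\Phi(H,x)$ subject to $H=\Pi_kH$. For fixed $x$, the best such $H$ is $\Pi_k\mathcal Hx$, and

$$\Phi(\Pi_k\mathcal Hx,x)=\tfrac12\|x\|_{M_k}^2-\langle s,x\rangle+\tfrac12\|s\|^2.\tag{7}$$

This gives the first two identities.

The range of $\Pi_{k+1}$ contains $H_{k+1}$ and consists of matrices of rank at most $r$. Hence $H_{k+1}$ is its nearest point to $\mathcal Hy_k$, which is the third identity. It follows that

$$M_{k+1}y_k-s=Ay_k-\beta\mathcal H^*H_{k+1}-s=A(y_k-x_{k+1}).$$

Finally, (7) with index $k+1$, evaluated at $y_k$, gives

$$G_k=F(H_{k+1,\frac12})+\tfrac12\|y_k-y_{k+1}\|^2_{M_{k+1}}.$$

By (b), $F(H_{k+1,\frac12})\ge G_{k+1}$. ∎

### B. Proof of Theorem 1

Put $z=A^{1/2}y$, $z_k=A^{1/2}y_k$ and $\rho=\sqrt\beta D_K$. By (2), the points $z_0,\dots,z_{K-1}$ lie in the ball of radius $\rho$ about $z_0$, and $e_k\le\rho$ for $k<K$. By Proposition 1(a), inequality (4) follows once we show that

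$$\sum_{k<K}e_k\le C_{n,r}\,\rho.$$

**1) A quartic representation.** For $X\in\mathbb C^{p\times r}$ and $Y\in\mathbb C^{q\times r}$, let

$$P(z,X,Y)=\Phi(XY^{\mathsf H},A^{-1/2}z).$$

This polynomial has degree $4$ in $N=2n+2r(n+1)\ge14$ real variables.

Factor $H_{k+1}=X_kY_k^{\mathsf H}$. The pair $(X_k,Y_k)$ minimizes $P(z_k,\cdot,\cdot)$, so the gradient in these variables vanishes there. The value of $P$ is $G_k$. Its gradient in $z$ is $A^{1/2}(y_k-x_{k+1})$, which has norm $e_k$. Proposition 1(b) and Lemma 4 give

$$\sum_{k<K}e_k\le(24N+76)\,5^{N+1}\rho\le6^{N+3}\rho=6\cdot36^{(r+1)(n+1)}\rho.$$

**2) A representation with $O(n)$ variables.** Let $Z(y)=(\mathcal Hy)^{\mathsf H}\mathcal Hy$. Since $H_{k+1}$ is a truncated singular value decomposition, $H_{k+1}=(\mathcal Hy_k)E_k$ for an orthogonal projector $E_k$ of rank $r$ that commutes with $Z(y_k)$.

Let $\lambda_{k,1}>\dots>\lambda_{k,t}$ be the distinct eigenvalues of $Z(y_k)$. Let $r_i$ be the rank of $E_k$ on the $i$th eigenspace. Call $(r_1,\dots,r_t)$ the *type* of $k$. As $\sum_ir_i=r$ and $t\le q$, there are at most $2^{r+q}\le2^n$ types.

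Fix a type. For $\lambda\in\mathbb R^t$ put $\pi_\lambda(\tau)=\prod_i(\tau-\lambda_i)$. For Hermitian $\Lambda\in\mathbb C^{q\times q}$, define

$$P(y,\lambda,\Lambda)=\Phi(0,y)-\frac\beta2\Big[\sum_ir_i\lambda_i+\operatorname{tr}\big(\Lambda\,\pi_\lambda(Z(y))\big)\Big].$$

For an index $k$ of this type, $\pi_{\lambda_k}(Z(y_k))=0$. So at $(y_k,\lambda_k)$, for every $\Lambda$, the gradient in $\Lambda$ vanishes and

$$P=\Phi(0,y_k)-\tfrac\beta2\|H_{k+1}\|^2=G_k.$$

Now take $\Lambda=E_k\,\pi'_{\lambda_k}(Z(y_k))^{-1}$, which is Hermitian and commutes with $Z(y_k)$. The differential of the trace term in $(y,\lambda)$ is then

$$\operatorname{tr}(E_k\,dZ)-\sum_ir_i\,d\lambda_i=2\langle\mathcal H^*H_{k+1},dy\rangle-\sum_ir_i\,d\lambda_i.$$

Hence $\nabla_\lambda P=0$ and $\nabla_yP=A(y_k-x_{k+1})$.

We next reduce the number of multipliers. For each $k$, the linear map sending $\Lambda$ to the $(y,\lambda)$-gradient of the trace term has rank at most $2n+t$. The images of $2n+t$ generic Hermitian matrices therefore span its range. One generic choice works for the finitely many $k<K$. Restricting $\Lambda$ to the span of these matrices, we can still attain the same values and gradients.

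The restricted polynomial has at most $2(2n+t)\le5n+1$ real variables, and degree at most $2t+1\le n+2$. The descent hypothesis of Lemma 4 passes to subsequences. Applying the lemma to each type, in the variable $z=A^{1/2}y$, gives

$$\sum_{k<K}e_k\le2^n(133n+74)(2n+1)^{5n+2}\rho\le(2n)^{8n}\rho,$$

since $n\ge3$. This proves (4).

**3) Boundedness and convergence.** From $M_ky_k=s$ we get

$$\alpha\|y_k\|^2+\|\mathcal P_\Omega y_k\|^2\le\langle s,y_k\rangle\le\|\mathcal P_\Omega y_k\|^2+\tfrac14\|s\|^2.$$

Both $H_{k,\frac12}$ and $H_{k+1}$ are orthogonal projections of $\mathcal Hy_k$. Their norms are therefore at most $\frac12\sqrt{q/\alpha}\,\|s\|$. This proves the bound on $D_K$, and hence (5).

It follows that $\sum_ke_k<\infty$. Thus

$$K\min_{k\le K}g_k\le2\sum_{k\ge K/2}g_k\to0.$$

Since $M_{k+1}\succeq\alpha I$, Proposition 1(c) gives $\|y_{k+1}-y_k\|=O(e_k)$. Also $\|x_{k+1}-y_k\|=O(e_k)$. So $(x_k)$ and $(y_k)$ have finite length and a common limit $x^\star$.

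Let $H^\star$ be an accumulation point of $(H_k)$. Then $\hat x(H^\star)=x^\star$. The graph of $\mathcal T_r$ is closed, so $H^\star\in\mathcal T_r(\mathcal Hx^\star)$. Hence $-\nabla f(H^\star)=\beta(\mathcal Hx^\star-H^\star)$ is a proximal normal, and $0\in\partial F(H^\star)$. The last assertion follows because $(H_k)$ is bounded. ∎

### C. Proof of Theorem 2

We use real data and real matrices.

**1) A very flat local minimum.** Put $\beta=\eta^{-2}$. Decompose $H=\mathcal Hh+H^\perp$ with $\mathcal H^*H^\perp=0$. Minimizing over each entry of $x$ gives

$$f(H)=\frac{\|H^\perp\|^2}{2\eta^2}+\frac{1+\alpha}2\sum_j\frac{\big(h_j-s_j/(1+\alpha)\big)^2}{1+\eta^2(1+\alpha)/w_j}+\frac{\alpha\|s\|^2}{2(1+\alpha)}.$$

For $\eta\ne0$, use the following chart $(t,a,\nu)$ of the rank-one manifold:

$$H=auv^{\mathsf T},\qquad u_0=v_0=1,\qquad v_1=t,$$

$$u_i=t^i+\eta\nu_i\ \ (i\ge1),\qquad v_j=t^j+\eta\nu'_j\ \ (j\ge2).$$

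Here $\nu$ collects all the $\nu_i$ and $\nu_j'$. The matrix $H$ is Hankel when $\eta\nu=0$. So $f$ extends to an analytic function of $(t,a,\nu,s,\eta)$ near $\eta=0$. At $\eta=0$ it equals

$$\tfrac12\|\mathcal J_{t,a}\nu\|^2+\tfrac12\|s\|^2-aS(t)+\tfrac{1+\alpha}2a^2W(t),$$

where $S(t)=\sum_js_jt^j$, $W(t)=\sum_{j<n}t^{2j}$, and $\mathcal J_{t,a}$ is linear.

For $a\ne0$ the map $\mathcal J_{0,a}$ is injective. Indeed, $\mathcal J_{0,a}\nu$ is the non-Hankel part of a matrix supported on the first row and column, with zero entries at $(0,0)$ and $(0,1)$. Such a matrix is Hankel only if it is zero.

Let $s^0$ be the coefficient vector of the Taylor polynomial of degree $2m\le n-1$ of $\sqrt{W(t)}\,(1-t^{2m})$. At $(t,s,\eta)=(0,s^0,0)$, the point $(a,\nu)=(1/(1+\alpha),0)$ is a minimizer with positive definite Hessian. By the implicit function theorem it continues analytically to a local minimizer in $(a,\nu)$. Its value $\varphi(t,s,\eta)$ satisfies

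$$\varphi(t,s,0)=\frac{\|s\|^2}2-\frac{S(t)^2}{2(1+\alpha)W(t)}.$$

In particular,

$$\varphi(t,s^0,0)=\text{const}+\frac{t^{2m}}{1+\alpha}+O(t^{2m+1}).$$

For $j\ge1$, the derivative $\partial_{s_j}\varphi(t,s^0,0)$ equals a constant minus $t^j(1+O(t))/(1+\alpha)$. Thus the Jacobian of the Taylor coefficients of orders $1,\dots,2m-1$ with respect to $s_1,\dots,s_{2m-1}$ is triangular and invertible. For every small $\eta>0$, the implicit function theorem gives $s$ near $s^0$ for which these coefficients vanish. The coefficient of $t^{2m}$ remains positive.

Let $H^\star$ be the corresponding matrix at $t=0$. The Morse lemma with a parameter gives smooth coordinates $(t,\omega)$ on the real rank-one manifold, centered at $H^\star$, in which

$$F=F(H^\star)+t^{2m}+\|\omega\|^2.\tag{8}$$

As $\eta\to0$, we have $H^\star\to\mathbf 1_0\mathbf 1_0^{\mathsf T}/(1+\alpha)$ and

$$\|H^\star-\mathcal H\hat x(H^\star)\|^2\le2\eta^2f(H^\star)\to0.$$

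Fix $\eta$ so small that $\|H^\star-\mathcal H\hat x(H^\star)\|<\frac14\|H^\star\|$. The top singular value of $\mathcal H\hat x(H^\star)$ is then simple. So $\mathcal T_1$ is single-valued and Lipschitz near that matrix. By uniqueness in both steps, real iterates near $H^\star$ have real successors.

**2) Steps are of the size of the gradient.** Let $H_k$ be near $H^\star$. The range of $\Pi_k$ lies in the tangent space at $H_k$, so strong convexity gives $\|H_{k,\frac12}-H_k\|=O(g_k)$. By (1),

$$\mathcal Hy_k=H_k-\tfrac1\beta(I-\mathcal P_T)\nabla f(H_k)+O(g_k).$$

The second term is normal to the manifold and has norm less than $\|H_k\|$. Hence $\mathcal T_1$ maps the first two terms together to $H_k$. It follows that $\|H_{k+1}-H_k\|=O(g_k)$.

By (8), $g_k$ is comparable to $|t_k|^{2m-1}+\|\omega_k\|$. Using (3), we obtain constants $c_1,c_2>0$ with

$$|t_{k+1}-t_k|\le c_1\big(|t_k|^{2m-1}+\|\omega_k\|\big),$$

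$$(1+c_2)\|\omega_{k+1}\|^2\le\|\omega_k\|^2+t_k^{2m}-t_{k+1}^{2m}.$$

**3) A slow trajectory.** Start at $(t_0,0)$ with $t_0>0$ small. By descent and step 2, the iterates remain in the chart and satisfy $t_k^{2m}+\|\omega_k\|^2\le t_0^{2m}$.

Choose $\kappa$ with $2mc_1(1+\kappa)\le\frac12c_2\kappa^2$. Suppose that $t_k>0$ and $\|\omega_k\|\le\kappa t_k^{2m-1}$. Then

$$t_{k+1}\ge t_k\big(1-c_1(1+\kappa)t_k^{2m-2}\big).\tag{9}$$

Convexity gives $t_k^{2m}-t_{k+1}^{2m}\le2mt_k^{2m-1}|t_{k+1}-t_k|$, and so

$$(1+c_2)\|\omega_{k+1}\|^2\le(1+\tfrac12c_2)\,\kappa^2t_k^{4m-2}.$$

For small $t_0$, this inequality and (9) imply $t_{k+1}>0$ and $\|\omega_{k+1}\|\le\kappa t_{k+1}^{2m-1}$. By induction, (9) holds for all $k$.

It follows that $t_k^{2-2m}\le t_0^{2-2m}+c_3k$, and therefore

$$g_k\ge c_4\big(t_0^{2-2m}+c_3k\big)^{-\frac{2m-1}{2m-2}},$$

with $c_3,c_4>0$ independent of $t_0$. Fixing $t_0$ proves (ii).

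For (i), take $t_0=K^{-1/(2m-2)}$. Then $g_k\ge c_5t_0/K$ for $k\le K$, while $D_K=O(t_0)$. Finally, $D_K>0$ by Proposition 1(a). ∎

### D. Proof of Theorem 3

We construct a curve of exact completions along which $\|x\|^2$ has an exponentially long winding valley. Producing such a valley from a chain of quadratic equations is an idea from Nesterov's Chebyshev–Rosenbrock function; see [15]. Here the chain must be encoded in the samples of a single signal.

Let $\ell$ be the largest even integer with $42\ell<r$, and put $L=3^\ell\ge9$.

**1) A system of convolution equations.** Put $h(j)=\lceil j^2/2\rceil$. For small $\delta>0$ and complex unknowns $z_{-\ell},\dots,z_\ell,u,v,w$, define

$$b(\tau)=\sum_{j=-\ell}^{\ell}\delta^{1+h(j)}z_j\tau^{\ell+j}+w\tau^{5\ell}-\delta^{1+h(\ell)}\tau^{6\ell}+u\tau^{7\ell}+\tau^{11\ell}+v\tau^{14\ell}.$$

Write $[b^2]_i$ for the coefficient of $\tau^i$ in $b^2$. Inspection of the exponents gives

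$$[b^2]_{11\ell}=2\delta^{1+h(\ell)}(z_{-\ell}-w),\qquad[b^2]_{13\ell}=2\delta^{1+h(\ell)}(z_\ell-u),\qquad[b^2]_{21\ell}=2uv.$$

For even $j$ with $-\ell\le j\le\ell-2$, we also have

$$[b^2]_{2\ell+2j+1}=2\delta^{2+h(j)+h(j+1)}\big(z_jz_{j+1}+\delta Q_j\big),$$

$$[b^2]_{2\ell+2j+2}=\delta^{2+2h(j+1)}\big(z_{j+1}^2+2z_jz_{j+2}+\delta Q_j'\big),$$

where $Q_j,Q_j'$ are polynomials in $z$ and $\delta$. To check the leading terms, note that $h(i)+h(i')$ equals $\frac14((i+i')^2+(i-i')^2)$ plus half the number of odd integers among $i,i'$.

Prescribe these $2\ell+3$ coefficients so that the equations become

$$\begin{gathered}z_jz_{j+1}+\delta Q_j=\mathrm i\sqrt2,\qquad z_{j+1}^2+2z_jz_{j+2}+\delta Q'_j=0,\\ w=z_{-\ell}-1,\qquad u=z_\ell,\qquad uv=1.\end{gathered}\tag{10}$$

At $\delta=0$ they give $z_{j+2}=z_j^{-3}$. With $\zeta=z_{-\ell}$, this yields $(u,v,w)=(\zeta^L,\zeta^{-L},\zeta-1)$. For $\zeta\neq0$, the Jacobian in the unknowns other than $\zeta$ is triangular and invertible.

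Write $\zeta=\mathrm ie^{\xi/L}$ with $\xi=\sigma+\mathrm i\theta$, and let

$$\mathcal R=\{|\sigma|\le1,\ |\theta|\le L/2\}.$$

For small $\delta$, system (10) has a solution holomorphic in $\xi$ on a fixed neighborhood of $\mathcal R$. It is within $O(\delta)$ in $C^1$ of the solution at $\delta=0$, and the Jacobian remains invertible along it.

**2) The completion problem.** Put $a(\tau)=\delta\tau^{r-14\ell}b(\tau)$. All its exponents lie in $(2r/3,r]$. Let $x(\xi)$ consist of the first $n$ Taylor coefficients of

$$\frac{\tau^{r-1}}{1-a(\tau)}=\tau^{r-1}(1+a+a^2)+O(\tau^{3r}).\tag{11}$$

The three displayed terms have disjoint supports. The signal obeys a linear recurrence of order $r$, and the leading $r\times r$ block of $\mathcal Hx(\xi)$ has determinant $\pm1$. So $\mathcal Hx(\xi)$ has rank exactly $r$.

Let $\Omega$ consist of all indices below $2r$ except those carrying the unknowns, together with the indices carrying the prescribed coefficients of $b^2$. Then $s=\mathcal P_\Omega x(\xi)$ does not depend on $\xi$. The curve $x(\cdot)$ is embedded, because one of its entries is $\delta(\zeta-1)$.

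*Claim.* If $\mathcal P_\Omega\dot x=0$ and $\mathcal H\dot x$ is tangent to the rank-$r$ manifold at $\mathcal Hx(\xi)$, then $\dot x\in\mathbb C\,x'(\xi)$.

For a general polynomial $a=\sum_{j=1}^ra_j\tau^j$, the left side of (11) defines a triangular map $a\mapsto(x_r,\dots,x_{2r-1})$ with unit diagonal. So some direction $\dot a$ produces a tangent vector that agrees with $\dot x$ in the first $2r$ entries.

Suppose that the difference of these two vectors is nonzero, with first nonzero entry at $j\ge2r$. Write $j=i+i'$ with $r\le i<p$ and $r\le i'<q$. Consider the minor with rows $0,\dots,r-1,i$ and columns $0,\dots,r-1,i'$. Its derivative along the difference equals that entry up to sign, which contradicts tangency.

Hence $\dot x$ is produced by $\dot a$. The condition $\mathcal P_\Omega\dot x=0$ first forces $\dot a_j=0$ for $j<r-14\ell$, by triangularity. By (11), it then says that $\dot a$ changes only the unknowns and solves the linearization of (10). This proves the claim.

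**3) Choice of $\delta$.** In $C^1(\mathcal R)$,

$$x(\xi)=\mathbf 1_{r-1}+\delta X(\xi)+O(\delta^2).$$

The nonzero entries of $X$ are $\zeta-1,\zeta^L,1,\zeta^{-L}$, at indices between $r$ and $2r-1$. The remainder vanishes at indices below $r$. Therefore, as $\delta\to0$,

$$\Psi(\xi):=\frac{\|x(\xi)\|^2-\|x(0)\|^2}{\delta^2}\ \longrightarrow\ 2\cosh2\sigma+e^{2\sigma/L}+2e^{\sigma/L}\sin\frac\theta L-3$$

in $C^1(\mathcal R)$.

Let $\Pi_\xi$ be the projection associated with $\mathcal Hx(\xi)$ as in Section III-A. As $\delta\to0$, it tends to the projection onto the leading $r\times r$ block. Every index below $r$ is sampled, and every other antidiagonal has an entry outside that block. So the limit of $\mathcal P_\Omega+\mathcal H^*(I-\Pi_\xi)\mathcal H$ is at least $I$.

Since $w_j\le2r$ on the support of $X$, we can fix $\delta<1$ so small that on $\mathcal R$

$$\Psi\ge-3,\qquad\Psi\ge3\ \text{ if }|\sigma|=1,\qquad\partial_\theta\Psi\ge1/L,\tag{12}$$

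$$\|x'(\xi)\|\ge\delta,\qquad\|\mathcal Hx'(\xi)\|\le4\sqrt r\,\delta,\qquad\|\mathcal H(x(\xi)-x(0))\|\le6\sqrt r\,\delta,\tag{13}$$

$$\mathcal P_\Omega+\mathcal H^*(I-\Pi_\xi)\mathcal H\succeq\tfrac34I.\tag{14}$$

From now on $\alpha\to0$. Implicit constants may depend on everything fixed so far, but not on $\alpha$ or $k$.

Let $f_0\le f$ denote the function $f$ at $\alpha=0$. It is a nonnegative quadratic that vanishes exactly on $\{\mathcal Hx:\mathcal P_\Omega x=s\}$. Call its Hessian $\mathcal B$.

For a rank-$r$ matrix $H$ near $\mathcal Hx(\mathcal R)$, write $H=\mathcal Hx(\xi)+E$, where $\mathcal Hx(\xi)$ is the nearest point of the curve. Then $E$ is orthogonal to the curve. It is also within $O(\|E\|^2)$ of the tangent spaces of the rank-$r$ manifold at both points. By the claim and compactness, there is $c>0$ such that, in a fixed tube around $\mathcal Hx(\mathcal R)$,

$$2f_0(H)=\langle E,\mathcal BE\rangle\ge c\|E\|^2.\tag{15}$$

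**4) The iterates remain in the valley.** Start at $H_0=\mathcal Hx(0)$. Then $F(H_0)\le\frac\alpha2\|x(0)\|^2$. By Proposition 1(b), both $H_{k,\frac12}$ and $H_{k+1}$ are always within $O(\sqrt\alpha)$ of $\mathcal Hy_k$.

Let $x(\xi_k)$ be the point of the curve nearest to $y_k$. We show that

$$y_k=x(\xi_k)+O(\sqrt\alpha)\tag{16}$$

up to and including the first index with $\xi_k\notin\mathcal R$.

Since $M_0x(0)=s+\alpha x(0)$, inequality (14) gives $y_0=x(0)+O(\alpha)$. Suppose that (16) holds and $\xi_k\in\mathcal R$. Then $M_{k+1}\succeq\frac12I$ by (14) and continuity. Proposition 1(c) gives

$$\|y_{k+1}-y_k\|^2\le4(G_k-G_{k+1})=O(\alpha).\tag{17}$$

Hence $H_{k+2}$ lies in the tube. Now (15) and $f_0(H_{k+2})\le F(H_0)$ give (16) for $k+1$, with a constant independent of $k$.

For these indices,

$$\tfrac\alpha2\|x(0)\|^2\ge G_0\ge G_k\ge\tfrac\alpha2\|y_k\|^2=\tfrac\alpha2\big(\|x(0)\|^2+\delta^2\Psi(\xi_k)+o(1)\big).$$

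Thus $\Psi(\xi_k)\le o(1)$, and (12) gives $G_0-G_k\le2\alpha\delta^2$.

At distance $o(1)$ from the curve, the nearest-point map is locally $(1+o(1))$-Lipschitz. So (13) and (17) give $\sum_{j<k}|\xi_{j+1}-\xi_j|^2\le9\alpha$. By the Cauchy–Schwarz inequality,

$$|\xi_k|\le3\sqrt{k\alpha}+o(1).$$

Put $K=\lceil L^2/(49\alpha)\rceil$. A first exit from $\mathcal R$ at an index $k<K$ would occur within $o(1)$ of its boundary. It cannot occur near $|\sigma|=1$, where $\Psi\ge3$. It cannot occur near $|\theta|=L/2$, because $|\xi_k|\le3L/7+o(1)$. Hence $\xi_k\in\mathcal R$ for all $k<K$. By (13),

$$D_K\le13\sqrt r\,\delta.\tag{18}$$

**5) The gradient stays large.** We prove that, for small $\alpha$,

$$g_k\ge\frac{\alpha\delta}{9L\sqrt r}\qquad(1\le k\le K).\tag{19}$$

We may assume $g_k\le\alpha$. Write $H_k=\mathcal Hx(\xi)+E$ as in step 3. Then $\xi=\xi_{k-1}+o(1)$ and $\|E\|=o(1)$.

The operator $A$ is invertible at $\alpha=0$, so $f$ is smooth in $(\alpha,H)$ there, and $\partial_\alpha f=\frac12\|\hat x(H)\|^2$. Thus

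$$\nabla f(H_k)=\mathcal BE+\alpha\nabla\chi(H_k)+O(\alpha^2),\tag{20}$$

where $\chi$ is a fixed quadratic with $\chi(\mathcal Hx(\xi))=\frac12\|x(\xi)\|^2$.

Pair (20) with $\mathcal P_TE=E+O(\|E\|^2)$. By (15),

$$\alpha\|E\|\ge c\|E\|^2-O(\|E\|^3)-O(\alpha\|E\|),$$

and so $\|E\|=O(\alpha)$.

Next let $V=\mathcal H\partial_\theta x(\xi)$. Then $\mathcal BV=0$ and $\mathcal P_TV=V+O(\|E\|)$. Pairing (20) with $\mathcal P_TV$ gives

$$g_k\|V\|\ge\tfrac12\alpha\delta^2\,\partial_\theta\Psi(\xi)-O(\alpha^2).$$

Together with (12) and (13), this proves (19).

Finally, (18) and (19) give

$$K\min_{1\le k\le K}g_k\ge\frac{L\delta}{441\sqrt r}\ge\frac{3^\ell}{6000\,r}\,D_K.$$

Since $\ell\ge r/42-2$ and $3^{1/42}>2^{1/30}$, the last factor is at least $2^{r/30}$ for large $r$. Also $D_K>0$, by (19) and Proposition 1(a). ∎
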